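# On Wilks' theorem and bootstrap likelihood regions in the Mallows model under weak consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus ranking of a Mallows model is a discrete parameter, so classical theory does not say how to calibrate a joint confidence region for it. We study $I$ judges ranking $J$ objects when the strength of consensus $\theta$ is small enough that $\kappa=\sqrt3/(\theta\sqrt I)$ is large. If $I$, $\kappa$ and $J/\kappa$ tend to infinity, twice the log-likelihood ratio is asymptotic to $J$, as though the ranking were $J$ continuous parameters. If $\kappa$ exceeds a constant, $J\ge\kappa\log^2\kappa$ and $I\ge\kappa^{20}$, the statistic is approximately a $\chi^2_J$ variable plus two shifts: $-4\kappa/(3\sqrt\pi)$, and a positive term of exact order $J\kappa^{-2/3}$. Under the latter conditions, the nonparametric bootstrap misestimates both shifts in the same direction, and the coverage of its likelihood region tends to zero as $I,J\to\infty$.

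## 1 Introduction

When judges rank a set of objects, interest usually centers on the order that represents the whole population of judges. In the model of Mallows (1957), this consensus ranking is itself a parameter, together with a scalar $\theta$ for the strength of consensus. The same distribution is the ranking factor of the Mallows-Binomial model (Pearce & Erosheva, 2022a).

The maximum likelihood estimate (MLE) of the consensus ranking is the Kemeny ranking, which is NP-hard to compute (Bartholdi et al., 1989). Pearce and Erosheva (2022b) justified bootstrap intervals for the Mallows-Binomial parameters one at a time, and asked about joint coverage. Their argument holds the model fixed, so that the estimated order is eventually correct. We take up the joint question for the order itself, using rankings alone, when the data are too weak to determine it.

The natural joint region contains all rankings whose likelihood is near the maximum. Let $\bar D(\tau)$ be the mean Kendall distance from a ranking $\tau$ to the judges' rankings, and let $\hat\pi$ be any minimizer. The bootstrap (Efron, 1979) calibrates the region as follows:

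1. Draw $I$ judges with replacement, and compute $\bar D^*$ and a minimizer $\hat\pi^*$.
2. Find the conditional $1-\alpha$ quantile $q^*$ of $\bar D^*(\hat\pi)-\bar D^*(\hat\pi^*)$.
3. Report $\mathcal R_\alpha=\{\tau:\bar D(\tau)-\bar D(\hat\pi)\le q^*\}$.

For continuous parameters, such regions rest on the theorem of Wilks (1938). It has extensions to growing dimension (Portnoy, 1988) and to concentration of the excess empirical risk (Boucheron & Massart, 2011). Theory for the Mallows MLE has a different character. Braverman and Mossel (2009) bounded its distance from the truth, and Tang (2019) studied its consistency and the upward bias of $\hat\theta$. Hall and Miller (2009) showed that the bootstrap can be inconsistent for ranks obtained by sorting estimates. We know of no earlier chi-square approximation for the likelihood ratio of the consensus ranking.

In this paper, we obtain one, in terms of $\kappa=\sqrt3/(\theta\sqrt I)$. When $I,\kappa,J/\kappa\to\infty$, the ranking uses $J$ degrees of freedom to first order. Within that regime, this determines exactly when the percentile interval for $\theta$ remains valid. When $\kappa$ is large, $J\ge\kappa\log^2\kappa$ and $I\ge\kappa^{20}$, we also find the second-order terms. The ends of the list remove about $0.75\kappa$ degrees of freedom. Fitting the intransitive part of the pairwise noise adds an amount of order $J\kappa^{-2/3}$. The bootstrap exaggerates the loss and understates the gain, so $\mathcal R_\alpha$ asymptotically misses the truth at every fixed nominal level.

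Section 2 gives notation and the model. Section 3 states and proves the results, and Section 4 discusses valid alternatives and limitations.

## 2 Preliminaries

### 2.1 Notation

A ranking is a permutation $\tau$, where $\tau(j)$ is the rank of object $j$. We also treat it as a vector, with Euclidean norm $|\cdot|$. Objects are labeled so that the true consensus ranking is $\pi_0=\mathrm{id}$. A *block* is a set of consecutively labeled objects.

Let $\mathrm{Inv}(\tau)=\{(j,l):j<l,\ \tau(j)>\tau(l)\}$ and $K(\tau)=\#\mathrm{Inv}(\tau)$. For an array $a=(a_{jl})_{j<l}$, write $a(\tau)=\sum_{\mathrm{Inv}(\tau)}a_{jl}$. For a vector $y$, counting the inversions that involve each object gives

$$Q_y(\tau):=\sum_{\mathrm{Inv}(\tau)}(y_l-y_j)=-\langle y,\tau-\mathrm{id}\rangle=\tfrac12|y-\tau|^2-\tfrac12|y-\mathrm{id}|^2. \tag{1}$$

In particular, $Q(\tau):=Q_{\mathrm{id}}(\tau)=\frac12|\tau-\mathrm{id}|^2\ge K(\tau)$. The Kendall distance $d$ satisfies $d(\tau,\tau')\le\sum_j|\tau(j)-\tau'(j)|\le2d(\tau,\tau')$ (Diaconis & Graham, 1977).

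The letters $c,C$ denote positive absolute constants, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Put $\gamma=4/(3\sqrt\pi)$. For standard normal $Z$, the decreasing function $f_s(r)=E(\sqrt2sZ-r)_+$ has $\int_0^\infty f_s=s^2/2$ and $\int_0^\infty rf_s(r)\,dr=\gamma s^3/2$. Comparing sums with integrals, for $n\ge s\ge1$,

$$\sum_{r<n}(n-r)f_s(r)=\tfrac12ns^2-\tfrac12\gamma s^3+O\big(ns+s^3e^{-n^2/(4s^2)}\big). \tag{2}$$

### 2.2 Mallows

The rankings $\Pi_1,\dots,\Pi_I$ are independent, with $P(\Pi_i=\tau)\propto e^{-\theta K(\tau)}$. We assume $0<\theta\le1$ and $\kappa\ge1$, and use three standard facts.

First, $K(\Pi_i)$ is a sum of $J$ independent geometric variables, the $r$th truncated to $\{0,\dots,r-1\}$ (Fligner & Verducci, 1986). Its mean is

$$D(\theta)=\frac J{e^\theta-1}-\sum_{r=1}^J\frac r{e^{\theta r}-1},$$

and its variance is $\sigma^2=-D'(\theta)$. The MLE of $\theta$ solves $D(\hat\theta)=\bar D(\hat\pi)$.

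Second, the restrictions of $\Pi_i$ to disjoint blocks are independent Mallows rankings with the same $\theta$. Indeed, permuting a block's objects among their positions does not change the number of inversions involving outside objects.

Third, let $S_{i,jl}=\operatorname{sign}(\Pi_i(l)-\Pi_i(j))$. By restriction, $ES_{i,jl}=\mu(l-j)$ depends only on $l-j$. Taking second differences of $D(\theta)$ in $J$ shows that $\mu(r)$ is the increment over $[r,r+1]$ of the convex function $x\coth(\theta x/2)$. Hence

$$\mu(r)\ge c\min(\theta r,1),\qquad 1-\mu(r)\le Ce^{-\theta r/2},\qquad \mu(r)=\tfrac\theta3\big(r+\tfrac12\big)+O(\theta^3r^3)\quad(\theta r\le1). \tag{3}$$

Let $W=I^{-1}\sum_iS_i$, and let $W^*$ be its bootstrap version. Since $\bar D(\tau)-\bar D(\mathrm{id})=W(\tau)$, twice the log-likelihood ratio of $\hat\pi$ against $\pi_0$, at the true $\theta$, is

$$\Lambda=2\theta I\max_\tau\{-W(\tau)\}.$$

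Define $\Lambda^\dagger$ in the same way from $W^*$. It compares the bootstrap MLE with the *true* ranking. We write $\Lambda_A$ and $\Lambda_A^\dagger$ for these statistics computed on a block $A$. Probabilities are over both sampling and resampling unless stated otherwise.

## 3 Asymptotic Coverage of Likelihood Regions

Our first result needs no relation between $I$ and $\kappa$.

**Theorem 1.** *Suppose that $I,\kappa,J/\kappa\to\infty$.*

*(a) In probability, $\Lambda/J\to1$ and $\Lambda^\dagger/J\to2$.*

*(b) Let $b=J/(2\theta\sigma\sqrt I)$, which has exact order $\sqrt{J/I}+\kappa/\sqrt J$. If $b\to b_0<\infty$, then $\sigma\sqrt I(\hat\theta-\theta)\overset d\to N(b_0,1)$, and the equal-tailed percentile interval for $\theta$ has limiting coverage*

$$\Phi(z_{1-\alpha/2}-2b_0)-\Phi(-z_{1-\alpha/2}-2b_0).$$

*If $b\to\infty$, its coverage tends to zero. Thus the coverage tends to $1-\alpha$ if and only if $J/I\to0$ and $\kappa^2/J\to0$.*

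Joint coverage depends on $\Lambda$ at the finer scale $\sqrt J$. For this we assume, with a sufficiently large absolute constant $\kappa_0$, that

$$\kappa\ge\kappa_0,\qquad J\ge\kappa\log^2\kappa,\qquad I\ge\kappa^{20}. \tag{A}$$

There is no upper bound on $J$. For example, (A) eventually holds if $\theta=t/\sqrt I$ with a small fixed $t$, and $I,J\to\infty$ at arbitrary rates.

**Theorem 2.** *Assume (A), and let $\nu=J-\gamma\kappa$. Then*

$$cJ\kappa^{-2/3}\le E\Lambda-\nu\le CJ\kappa^{-2/3}.$$

*On an enlarged probability space there is $X\sim\chi^2_J$ with*

$$\operatorname{Var}(\Lambda-X)\le C(\kappa+J\kappa^{-2/3}).$$

*If also $\kappa\to\infty$, then $(\Lambda-E\Lambda)/\sqrt{2J}\overset d\to N(0,1)$, and for each $\alpha\in(0,1)$,*

$$P(\Lambda\le\chi^2_{\nu,1-\alpha})\to1-\alpha\quad\text{if and only if}\quad\kappa/J^{3/4}\to\infty.$$

**Theorem 3.** *Assume (A). For every $\alpha\in(0,1)$,*

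$$P(\pi_0\in\mathcal R_\alpha)\le\frac C\alpha\big(J^{-1/10}+I^{-1/30}\big).$$

We first reduce the problem to blocks and prove Theorem 1. We then replace each block by a Gaussian optimization problem. The central step is Lemma 5, which shows that doubling the noise variance, as resampling does, less than doubles the gain from local reordering.

### 3.1 Reduction to Blocks

Put $T_{jl}=(\mu(l-j)/2-W_{jl})_+$ and $t_r=\|T_{j,j+r}\|_2$.

**Lemma 1.** *We have $\sum_rt_r\le C\theta\kappa^2$ and $\sum_rrt_r\le C\theta\kappa^3$. Moreover, $\|\Lambda_A\|_2\le C\,\#A$, and if $A$ is cut into blocks $A_1,\dots,A_k$, then*

$$\Big\|\Lambda_A-\sum_i\Lambda_{A_i}\Big\|_2\le C\kappa(k-1).$$

*The same statements hold for $W^*$ and $\Lambda^\dagger$.*

*Proof.* Apply Hoeffding's lemma to $W-EW$, and conditionally to $W^*-W$. It shows that $W_{jl}$ and $W^*_{jl}$ each fall $x$ below their mean with probability at most $e^{-Ix^2/4}$. Therefore $t_r\le2I^{-1/2}e^{-I\mu(r)^2/32}$.

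By (3), this is at most $C\theta\kappa e^{-cr^2/\kappa^2}$ when $\theta r\le1$, and at most $Ce^{-cI}$ when $1<\theta r\le I$. When $\theta r>I$, use $t_r\le C\sqrt Ie^{-\theta r/4}$, which holds because $T_{jl}=0$ unless some judge inverts the pair. Summing over the three ranges, with $1/\theta=\kappa\sqrt{I/3}$, gives the first two bounds.

Since $-W_{jl}\le T_{jl}$ and $\theta^2I=3/\kappa^2$, the bound on $\Lambda_A$ follows. Concatenating block optimizers, and restricting an optimizer on $A$, give

$$0\le\Lambda_A-\sum_i\Lambda_{A_i}\le2\theta I\sum_{\text{pairs in different blocks}}T_{jl}.$$

Each cut separates at most $r$ pairs at distance $r$, which proves the last bound. ∎

### 3.2 First-Order Behavior of $\Lambda$ and $\hat\theta$

*Proof of Theorem 1(a).* Give judge $i$ weight $w_i$, where $w_i=1$ for the data and the weights are multinomial for the bootstrap. Condition on the weights. We may suppose that $I^{-1}\sum w_i^4=O(1)$ and $I^{-1}\sum w_i^2\to v$, where $v=1$ or $2$ respectively, since these hold in probability.

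Fix $L\ge2$ and cut the list into blocks with lengths $n\in[L\kappa,3L\kappa]$. By Lemma 1, the cuts cost $O(J/L)$ in mean. Given the weights, the block statistics are independent, and their unconditional second moments sum to $O(LJ\kappa)=o(J^2)$. It therefore suffices to show that each has conditional mean $vn+O(\kappa)$, with a constant free of $L$, and then let $L\to\infty$.

For each judge, assign the order statistics of $n$ independent uniforms to the objects of a block, in the judge's order. The resulting vector $U_i$ has density proportional to $\exp(-\theta\#\{j<l:u_j>u_l\})$. Given the other coordinates, $(U_{ij},U_{il})$ has density $(1+O(\theta))f_1(u)f_2(u')$, where $f_1,f_2=1+O(\theta n)$. So any bounded kernel that integrates to zero in each argument has conditional mean

$$O(\theta+\theta^2n^2)=o(I^{-1/2}). \tag{4}$$

One such kernel is $h(u,u')=\operatorname{sign}(u'-u)-2(u'-u)$. The weighted margins, multiplied by $3/\theta$, equal $Y_l-Y_j+\rho_{jl}$, where

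$$Y_j=\frac6{\theta I}\sum_iw_iU_{ij},\qquad\rho_{jl}=\frac3{\theta I}\sum_iw_ih(U_{ij},U_{il}).$$

By (3) and (4), $E\rho_{jl}=o(\kappa)$, and $Y_l-Y_j$ has mean $l-j+o(\kappa)$ and variance $(2v+o(1))\kappa^2$, uniformly in the pair. The Lyapunov central limit theorem, uniform integrability and (2) give

$$E\max_\tau\{-Q_Y(\tau)\}=E\sum_{j<l}(Y_j-Y_l)_+=\tfrac12vn\kappa^2+O(\kappa^3).$$

It remains to show that $E\max_\tau|\rho(\tau)|=o(\kappa^3)$. Let $H_i$ be the antisymmetric matrix $(h(U_{ij},U_{il}))$ minus its mean. The diagonal entries of $EH_i^2$ are $O(n)$. The others are $o(n)$, by (4) applied to products of two kernels. Since $|\operatorname{tr}(H_iH_kH_iH_k)|\le\operatorname{tr}(H_i^2H_k^2)$,

$$E\operatorname{tr}\Big(\sum_iw_iH_i\Big)^4\le CI^2\|EH_1^2\|_F^2+CIn^4=o(I^2n^4).$$

Thus the Schatten 4-norm of $\rho$ has mean $o(\kappa n)$. The sign matrix $S^\tau=(\operatorname{sign}(\tau(l)-\tau(j)))$ has singular values $|\cot((2k-1)\pi/(2n))|$, $1\le k\le n$, so its Schatten $4/3$-norm is $O(n)$. Hölder's inequality applied to $\rho(\tau)=\frac14\langle\rho,S^{\mathrm{id}}-S^\tau\rangle$ proves the claim. Multiplying by $2/\kappa^2$ finishes the proof. ∎

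*Proof of Theorem 1(b).* Let $\ell=\min(J,1/\theta)$. The truncated geometric variables have fourth moments $O(\ell^4)$, and at least half have variance at least $c\ell^2$. Hence $\sigma^2\asymp J\ell^2$, which gives the order of $b$, and the standardized $K(\Pi_i)$ has bounded fourth moment. By the Berry–Esseen theorem,

$$\zeta=\sqrt I\,\frac{D(\theta)-\bar D(\mathrm{id})}\sigma\qquad\text{and}\qquad\zeta^*=\sqrt I\,\frac{\bar D(\mathrm{id})-\bar D^*(\mathrm{id})}\sigma$$

are asymptotically standard normal, the latter conditionally on the data.

We have $D''=O(J\ell^3)$ on $[\theta/2,2\theta]$ and $1/(\sigma\sqrt I)=o(\theta)$. So, for fixed $x$,

$$D\big(\theta+x/(\sigma\sqrt I)\big)=D(\theta)-(x+o(1))\sigma/\sqrt I.$$

Since $\bar D(\hat\pi)=\bar D(\mathrm{id})-\Lambda/(2\theta I)$, the event $\sigma\sqrt I(\hat\theta-\theta)\le x$ is the event $\zeta+b\Lambda/J\le x+o(1)$. Likewise, $\hat\theta^*\le\theta$ exactly when $\zeta+\zeta^*+b\Lambda^\dagger/J\le0$. By (a), the bootstrap probability of this event, with weak or strict inequality, is $\Phi(-\zeta-2b)+o_P(1)$. The assertions follow. ∎

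### 3.3 Gaussian Approximation

Let $Z_j$ and $R_{jl}$, for $1\le j\le n$ and $j<l\le n$, be independent standard normal variables. Put $Y=\mathrm{id}+sZ$ and

$$\Psi_n(s)=\max_\tau\big\{-Q_Y(\tau)-\tfrac12K(\tau)+sR(\tau)\big\}. \tag{5}$$

Let $\Sigma_0$ be the covariance of the array $(Z_l-Z_j-R_{jl})/\sqrt3$. This is also the covariance of $S_i$ for a uniformly random ranking, and its eigenvalues are at least $1/3$. On a block, let $\Sigma$ and $\hat\Sigma$ be the true and empirical covariances of the $S_i$.

We use a theorem of Zhai (2018). For $I$ i.i.d. centered vectors in $\mathbb R^p$ with norm at most $\beta$, their sum divided by $\sqrt I$ is within quadratic Wasserstein distance $5\sqrt p\,\beta(1+\log I)/\sqrt I$ of the Gaussian with the same covariance.

**Lemma 2.** *Assume (A), and let $A$ be a block of length $n\le2I^{1/7}$. Then $E\|\hat\Sigma-\Sigma_0\|_F\le C$, and there are couplings with*

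$$\big\|\Lambda_A-2\kappa^{-2}\Psi_n(\kappa)\big\|_2\le C\sqrt n/\kappa,\qquad\big\|\Lambda^\dagger_A-2\kappa^{-2}\Psi_n(\sqrt2\kappa)\big\|_2\le C\sqrt n/\kappa.$$

*Proof.* Exchanging two objects of the block changes $K$ by at most $2n$. All orders of any four objects therefore have probability $1/24+O(\theta n)$. It follows that $\|\Sigma-\Sigma_0\|_F$, and the $L^2$ norm of $\|\hat\Sigma-\Sigma_0\|_F$, are at most $Cn^3/\sqrt I$.

Every covariance matrix $\Sigma'$ satisfies $\|\Sigma'^{1/2}-\Sigma_0^{1/2}\|_F\le\sqrt3\|\Sigma'-\Sigma_0\|_F$. Apply Zhai's theorem to the data, and then conditionally to the resample. This couples $\sqrt I(W-EW)$ and $\sqrt I(W^*-W)$ to two independent $N(0,\Sigma_0)$ vectors, with $L^2$ error $C(n^3+n^2\log I)/\sqrt I$. Replacing $\mu(r)$ by $\theta(r+\frac12)/3$ adds at most $Cn^4/I$.

As a function of $\sqrt IW$, the statistic $\Lambda_A$ is Lipschitz with constant $Cn/\kappa$. Substituting the Gaussian arrays gives (5), with $s=\kappa$ for $W$ and $s=\sqrt2\kappa$ for $W^*$. The error is at most $C(n^4+n^3\log I)/(\kappa\sqrt I)\le C\sqrt n/\kappa$. ∎

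### 3.4 The Gain from Local Reordering

Sorting $Y$ maximizes the first term of (5). We now study what can be gained by departing from that order to fit $R$. The next bound is a localized form of the $n^{3/2}$ bound for ranking a random tournament (Spencer, 1980; de la Vega, 1983).

**Lemma 3.** *For permutations of $n$ objects and $a>0$, $E\max_\tau\{R(\tau)-aK(\tau)\}\le Cn/a$.*

*Proof.* Let $M_u=\max\{R(\tau):K(\tau)\le u\}$, and note that $E(R(\tau)-R(\tau'))^2=d(\tau,\tau')$. For $0<\epsilon\le1$, assign to $\tau$ the integers $\lfloor n(\tau(j)-j)/(\epsilon u)\rfloor$. If $K(\tau)\le u$, their absolute values sum to at most $3n/\epsilon$, so at most $(C/\epsilon)^n$ vectors occur. Two rankings with the same vector are within Kendall distance $\epsilon u$.

Dudley's entropy bound gives $EM_u\le C\sqrt{nu}$, and Gaussian concentration then gives $EM_u^4\le Cn^2u^2$. With $u_i=2^in/a^2$, the expectation in the lemma is at most

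$$EM_{u_0}+\sum_{i\ge1}E(M_{u_i}-au_{i-1})_+\le\frac{Cn}a+\sum_{i\ge1}\frac{EM_{u_i}^4}{(au_{i-1})^3}\le\frac{Cn}a.\qquad∎$$

For $s\ge2$, define

$$G_n(s)=E\max_\tau\{sR(\tau)-Q(\tau)\}.$$

With $m=s^{2/3}$ we have $Q\ge mK-nm^2$, so Lemma 3 bounds $G_n$. A maximizer $\tau$ has $sR(\tau)\ge Q(\tau)$, and hence $Q(\tau)\le2sR(\tau)-Q(\tau)$. Thus

$$0\le G_n(s)\le Cns^{4/3},\qquad EQ(\tau)\le Cns^{4/3}. \tag{6}$$

Concatenation shows that $G_n$ is superadditive in $n$. Therefore $G(s)=\lim_nG_n(s)/n=\sup_nG_n(s)/n$ exists. It is convex in $s$ and at most $Cs^{4/3}$. In this subsection and the next, $o(\cdot)$ refers to $s\to\infty$, uniformly in $n$.

**Lemma 4.** *(a) We have $0\le nG(s)-G_n(s)\le Cs^{7/3}\log s$.*

*(b) Consider $n$ independent random points on the line, each possibly absent, and independent of $R$. Suppose every interval of length $x$ contains at most $x+1$ points in expectation. Let $y_1<\dots<y_k$ be the points present. Then*

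$$E\max_\tau\{sR(\tau)-Q_y(\tau)\}\le(Ek)G(s)+o(ns^{4/3}).$$

*Proof.* (a) Let $\tau$ be optimal for $N$ objects. Cut these into blocks of length $n$ with a uniform random offset. A pair at distance $r=l-j$ is separated with probability at most $r/n$, so

$$G_N(s)\le(N/n+2)G_n(s)+n^{-1}E\sum_{\mathrm{Inv}(\tau)}r(sR_{jl}-r)_+.$$

Each summand is at most $rs\log s+rsR_{jl}1\{R_{jl}>\max(\log s,r/s)\}$. By (6), the first terms have expected sum at most $CNs^{7/3}\log s$. The second terms, summed over all pairs, have mean at most $CN$. Divide by $N$ and let $N\to\infty$.

(b) Fix $\epsilon\in(0,\frac12)$. Then $Q_y\ge(1-\epsilon)Q-\Delta$, where

$$\Delta=\sum_{j<l}\big((1-\epsilon)(l-j)-(y_l-y_j)\big)_+.$$

Given a point at $x$, Chernoff's inequality bounds the probability that $[x,x+(1-\epsilon)r]$ contains at least $r$ others by $C_\epsilon e^{-c_\epsilon r}$. So $E\Delta\le C_\epsilon n$, and the expected maximum is at most $(Ek)G(s/(1-\epsilon))+C_\epsilon n$. By convexity, $G(s/(1-\epsilon))\le G(s)+C\epsilon s^{4/3}$. Let $s\to\infty$ and then $\epsilon\to0$. ∎

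**Lemma 5.** *For all sufficiently large $s$,*

$$2G(s)-G(\sqrt2s)\ge cs^{4/3}.$$

*In particular, $G(s)\asymp s^{4/3}$.*

*Proof.* We delete objects at random from an optimal ranking at the higher noise level, and show that what remains can be improved.

Put $t=\sqrt2s$ and $m=\lfloor t^{2/3}\rfloor$, and let $n$ be a multiple of $m$. Let $\tau$ maximize

$$F(\tau)=\sum_{\mathrm{Inv}(\tau)}\big(tR_{jl}-(l-j)\big).$$

Divide the list, as ordered by $\tau$, into consecutive groups of $m$ objects. Let $B_j$ be the set of objects that follow $j$ in its group. Reversing a pair $\{j,l\}$ changes its contribution to $F$ by $a_{jl}=\pm(tR_{jl}-|l-j|)$, where $R_{jl}$ denotes the variable attached to that pair.

*Step 1: moving a typical object is not too costly.* Moving $j$ to the end of its group changes $F$ by $h_j=\sum_{l\in B_j}a_{jl}$, and $h_j\le0$ by optimality. If $\tau'$ reverses every group, then $\sum_j|h_j|=F(\tau)-F(\tau')$. We have $Q(\tau')\le2Q(\tau)+nm^2$ and

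$$-F(\tau')\le\max_\omega\{-tR(\omega)-Q(\omega)\}+2Q(\tau').$$

Since $-R$ has the law of $R$, (6) gives $E\sum_j|h_j|\le Cnm^2$.

*Step 2: most pair terms have size $t$.* Call a pair *regular* if $t/H\le|a_{jl}|\le Ht$. A pair within a group with $|l-j|>(2L+1)m$ has a member displaced by more than $Lm$. By (6), the expected number of such pairs is at most $Cnm/L^2$.

In the entire list, at most $(2L+1)nm$ pairs have $|l-j|\le(2L+1)m$. For large $s$, each is irregular with probability at most $C/H$. Choose the constant $L$, and then $H$, so that the expected number of irregular pairs within groups is at most $nm/100$.

Call $j$ *good* if $|h_j|\le H'm^2$ and at least $m/4$ members of $B_j$ form regular pairs with $j$. At least $n/3$ objects have $\#B_j\ge m/2$. In expectation, at most $n/25$ of these fail the second requirement. By Step 1, at most $n/25$ fail the first if the constant $H'$ is large. The expected number of good objects is thus at least $n/4$.

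*Step 3: deletion creates profitable moves.* Keep each object independently with probability $p=1/\sqrt2$, and let $\xi_j$ indicate that $j$ is kept. Let $F_\xi$ be $F$ restricted to kept pairs. Then $EF_\xi(\tau)=\frac12G_n(t)$.

Put $g_j=\sum_{l\in B_j}\xi_la_{jl}$. Go through each group from back to front, moving $j$ to the end whenever $g_j>0$. This move reverses exactly the pairs $\{j,l\}$ with $l\in B_j$, and no pair is reversed twice. So $F_\xi$ increases by exactly $\sum_j\xi_j(g_j)_+$.

Condition on $R$ and let $j$ be good. By Jensen's inequality,

$$E(g_j)_+\ge E\Big(ph_j+\sum_{l\in B_j\text{ regular}}(\xi_l-p)a_{jl}\Big)_+.$$

The sum has standard deviation at least $ct\sqrt m/H\ge cm^2/H$, and its terms are bounded by $Ht$. By the Berry–Esseen theorem, for large $s$ it exceeds $(H'+1)m^2$ with probability bounded away from zero. Hence $E(g_j)_+\ge cm^2$. As $\xi_j$ is independent of $g_j$,

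$$E\max F_\xi\ge\tfrac12G_n(t)+cns^{4/3}.$$

*Step 4: rescaling.* The objective $pF_\xi$ has noise level $pt=s$ and points $pj$, each present with probability $p$. Lemma 4(b) gives $E\max F_\xi\le nG(s)+o(ns^{4/3})$. Combine this with Step 3, divide by $n$, and let $n\to\infty$. ∎

### 3.5 Mean and Variance of $\Psi_n$

**Lemma 6.** *As $s\to\infty$, uniformly for $n\ge s(\log s)^{3/2}$,*

$$E\Psi_n(s)=\tfrac12ns^2-\tfrac12\gamma s^3+nG(s)+o(ns^{4/3}),$$

$$\operatorname{Var}\big(\Psi_n(s)-\tfrac12s^2|Z|^2\big)\le Cs^2(s^3+ns^{4/3}).$$

*Proof.* Let $\tau_Y$ sort $Y$. Then $-Q_Y(\tau_Y)=\sum_{j<l}(Y_j-Y_l)_+$, whose mean is (2). Also $EK(\tau_Y)\le Cns$ and $ER(\tau_Y)=0$. So the objective in (5) at $\tau_Y$ has mean $\frac12ns^2-\frac12\gamma s^3+O(ns)$. By (1),

$$E|Y-\tau_Y|^2\le C(s^3+ns). \tag{7}$$

Relabel the objects by increasing $Y$, with ordered values $y_1<\dots<y_n$. In the new labels, the improvement of a ranking $\omega$ over $\tau_Y$ is

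$$s\tilde R(\omega)-Q_y(\omega)+\varepsilon(\omega),\qquad|\varepsilon(\omega)|\le K(\omega)/2,$$

where $\tilde R$ is a standard normal array independent of $Y$.

Put $m=s^{2/3}$ and $V=\sum_{j<l}(m-|Y_j-Y_l|)_+$. Every interval of length $x$ contains at most $x+1$ of the $Y_j$ in expectation, so $EV\le Cnm^2$. Also $Q_y\ge mK-V$. A maximizer $\omega$, with or without the term $\varepsilon$, satisfies $s\tilde R-Q_y+K/2\ge0$. For $m\ge4$ it therefore satisfies

$$\tfrac12Q_y+\tfrac18mK\le s\tilde R-\tfrac14mK+\tfrac12V.$$

By Lemma 3,

$$E\big[Q_y(\omega)+mK(\omega)\big]\le Cnm^2. \tag{8}$$

Dropping $\varepsilon$ thus changes the expected maximum by $O(nm)$. Lemma 4(b) now bounds the expected improvement above by $nG(s)+o(nm^2)$.

For the lower bound, let $n'=\lceil s\log s\rceil$. We claim that $E(y_{j+1}-y_j)=1+o(1)$ uniformly for $n'\le j\le n-n'$. Add $Y_{n+1}=n+1+sZ_{n+1}$, and let $y'_j$ be the order statistics of $Y_2,\dots,Y_{n+1}$, so that $Ey'_j=Ey_j+1$. We have $y'_j=y_{j+1}$ unless $Y_1>Y_l$ for some $l>j$, or $Y_{n+1}<Y_l$ for some $l\le j+1$. This exception has probability at most $Cse^{-(\log s)^2/4}$. Moreover,

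$$P(|y_j-j|>x)\le2\sum_{r\ge0}\Phi(-(x+r)/s),$$

so $E(y_j-j)^2\le Cs^3$. The Cauchy–Schwarz inequality proves the claim.

Choose $\omega$ to maximize $s\tilde R-Q$ on the middle $n-2n'$ labels, fixing the others. It is independent of $y$, so $EQ_y(\omega)=(1+o(1))EQ(\omega)$. By (6) and Lemma 4(a), its expected improvement is

$$G_{n-2n'}(s)-o(nm^2)=nG(s)-o(nm^2).$$

This proves the formula for the mean.

Finally, let $\hat\tau$ maximize (5). By (1), the derivative of $\Psi_n(s)-\frac12s^2|Z|^2$ in $Z_j$ is $s(\hat\tau(j)-Y_j)$. Its derivative in $R_{jl}$ is $s1\{(j,l)\in\mathrm{Inv}(\hat\tau)\}$. The Gaussian Poincaré inequality bounds the variance by

$$s^2E\big[|\hat\tau-Y|^2+K(\hat\tau)\big].$$

If $\hat\omega$ is $\hat\tau$ in the new labels, then $|\hat\tau-Y|^2=|\tau_Y-Y|^2+2Q_y(\hat\omega)$ and $K(\hat\tau)\le K(\tau_Y)+K(\hat\omega)$. Apply (7) and (8). ∎

### 3.6 Chi-Square Approximation of $\Lambda$

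*Proof of Theorem 2.* Let $N=I^{1/7}$, so that $N\ge\kappa^{8/3}$. Let $k$ be the least power of two with $J/k\le N$. Halve the list repeatedly, as evenly as possible, into $k$ blocks. Their lengths have exact order $n=\min(J,N)$, and Lemmas 2 and 6 apply to each. Also,

$$\kappa^2(k-1)\le2J\kappa^{-2/3}. \tag{9}$$

Add the block means, using Lemma 1 and (9) for the cuts. Uniformly under (A), as $\kappa\to\infty$,

$$\begin{aligned}E\Lambda&=J-\gamma\kappa+2J\kappa^{-2}G(\kappa)+o(J\kappa^{-2/3}),\\E\Lambda^\dagger&=2J-2\sqrt2\,\gamma\kappa+2J\kappa^{-2}G(\sqrt2\kappa)+o(J\kappa^{-2/3}).\end{aligned} \tag{10}$$

Lemma 5 gives the bounds on $E\Lambda-\nu$ once $\kappa_0$ is large.

Next, $\Lambda-\sum_A\Lambda_A$ is the sum of the losses from all the halvings. At level $u$ there are $2^u$ losses. They depend on disjoint blocks and are therefore independent, and each has $L^2$ norm at most $C\kappa$. Summing standard deviations over levels gives

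$$\operatorname{Var}\Big(\Lambda-\sum_A\Lambda_A\Big)\le C\kappa^2(k-1).$$

Couple the final blocks independently as in Lemma 2, and put $X=\sum_A|Z_A|^2\sim\chi^2_J$. By Lemmas 2 and 6, $\operatorname{Var}(\Lambda_A-|Z_A|^2)\le C(\kappa+n\kappa^{-2/3})$. Independence and (9) give the variance bound.

If $\kappa\to\infty$, this bound is $o(J)$, so the normal limit follows from that of $X$. Consequently,

$$P(\Lambda\le\chi^2_{\nu,1-\alpha})=\Phi\Big(z_{1-\alpha}-\frac{E\Lambda-\nu}{\sqrt{2J}}\Big)+o(1).$$

The shift has exact order $\sqrt J\kappa^{-2/3}$, which vanishes exactly when $\kappa/J^{3/4}\to\infty$. ∎

### 3.7 Coverage of the Bootstrap Region

*Proof of Theorem 3.* On the scale of $\Lambda$, the bootstrap statistic is

$$\Lambda^*=2\theta I\big(\bar D^*(\hat\pi)-\bar D^*(\hat\pi^*)\big)=\Lambda^\dagger-\Lambda+M,\qquad M=2\theta I(W^*-W)(\hat\pi). \tag{11}$$

If $\pi_0\in\mathcal R_\alpha$, the bootstrap probability that $\Lambda^*\ge\Lambda$ is at least $\alpha$. Hence

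$$P(\pi_0\in\mathcal R_\alpha)\le\alpha^{-1}P(\Lambda^\dagger-2\Lambda+M\ge0).$$

By (10) and Lemma 5,

$$2E\Lambda-E\Lambda^\dagger\ge c(\kappa+J\kappa^{-2/3}). \tag{12}$$

We show that the fluctuations are smaller than this gap. Use the blocks of Section 3.6. Each $\Lambda_A$ and $\Lambda_A^\dagger$ has standard deviation $O(\sqrt n)$, by Lemmas 2 and 6. Lemma 1 and the triangle inequality give

$$E|\Lambda-E\Lambda|+E|\Lambda^\dagger-E\Lambda^\dagger|\le Ck\sqrt n+C\kappa(k-1)\le CJ/\sqrt n.$$

To bound $M$, first consider inversions within blocks. Since $W(\hat\pi)\le0$,

$$\tfrac12\sum_{\mathrm{Inv}(\hat\pi)}\mu(l-j)\le\sum_{j<l}T_{jl}.$$

By (3) and Lemma 1, the restrictions $\hat\pi_A$ satisfy $\sum_AEQ(\hat\pi_A)\le CJ\kappa^2$. Let $x$ be the indicator vector of $\mathrm{Inv}(\hat\pi_A)$. Both $|x|^2=K(\hat\pi_A)$ and $x^T\Sigma_0x=(2Q(\hat\pi_A)+K(\hat\pi_A))/3$ are at most $Q(\hat\pi_A)$. Given the data, the contribution of $A$ to $M$ has mean zero and variance

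$$12\kappa^{-2}x^T\hat\Sigma x\le12\kappa^{-2}Q(\hat\pi_A)\big(1+\|\hat\Sigma-\Sigma_0\|_F\big).$$

By Lemma 2 and the Cauchy–Schwarz inequality, the expected absolute contributions sum to at most $C\sqrt{kJ}\le CJ/\sqrt n$.

Now let $\mathcal X$ be the set of inversions of $\hat\pi$ between blocks. Putting the blocks in their true order, while keeping their internal orders, removes exactly these inversions. Optimality therefore gives $\sum_{\mathcal X}W_{jl}\le0$, and Lemma 1 gives

$$E\sum_{\mathcal X}\mu(l-j)\le C(k-1)\theta\kappa^3.$$

At most $(k-1)\kappa^2$ pairs in different blocks have $l-j<\kappa$, and all others have $\mu(l-j)\ge c\theta\kappa$. So $E\#\mathcal X\le C(k-1)\kappa^2$. Given the data, each pair contributes at most $C/\kappa$ to $M$ in absolute mean. Altogether, $E|M|\le CJ/\sqrt n$.

Markov's inequality and (12) yield

$$P(\pi_0\in\mathcal R_\alpha)\le\frac C\alpha\cdot\frac{J/\sqrt n}{\kappa+J\kappa^{-2/3}}.$$

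If $n=J$, the last ratio is at most $J^{-1/10}$, because $\max(\kappa,J\kappa^{-2/3})\ge J^{3/5}$. If $n=N$, it is at most $\kappa^{2/3}I^{-1/14}\le I^{-1/30}$. ∎

## 4 Conclusion

When $I,\kappa,J/\kappa\to\infty$, the consensus ranking contributes to the likelihood ratio as $J$ continuous parameters would. Under (A), the ends of the list and local reordering produce second-order terms that govern joint coverage, and resampling judges does not reproduce them. This does not contradict Pearce and Erosheva (2022b), whose result concerns marginal intervals in a fixed model.

The bootstrap error is small relative to the threshold. If $\kappa\to\infty$ under (A), then (11) gives $\Lambda^*/J\to1$, so multiplying $q^*$ by any fixed factor above one makes the coverage tend to one. Finite-sample validity is available from the classical device of conditioning on a sufficient statistic. If $\pi_0=\tau$, the sample is uniform given $\bar D(\tau)$, whatever the value of $\theta$. Comparing $\bar D(\tau)-\bar D(\hat\pi)$ with its conditional quantile, for each $\tau$, gives coverage at least $1-\alpha$.

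Our results do not cover ratings or partial rankings, and they do not ease the computation of $\hat\pi$. The condition $I\ge\kappa^{20}$ comes from the Gaussian approximation, and neither it nor the constants have been optimized. We have also not shown that $G(s)/s^{4/3}$ converges. If it does, the bootstrap reproduces asymptotically the fraction $2^{2/3}-1\approx0.59$ of the reordering term.

## References

Bartholdi, J., Tovey, C. A., & Trick, M. A. (1989). Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare*, 6.

Boucheron, S., & Massart, P. (2011). A high-dimensional Wilks phenomenon. *Probability Theory and Related Fields*, 150.

Braverman, M., & Mossel, E. (2009). Sorting from noisy information. arXiv:0910.1191.

de la Vega, W. F. (1983). On the maximum cardinality of a consistent set of arcs in a random tournament. *Journal of Combinatorial Theory, Series B*, 35.

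Diaconis, P., & Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39.

Efron, B. (1979). Bootstrap methods: Another look at the jackknife. *Annals of Statistics*, 7.

Fligner, M. A., & Verducci, J. S. (1986). Distance based ranking models. *Journal of the Royal Statistical Society, Series B*, 48.

Hall, P., & Miller, H. (2009). Using the bootstrap to quantify the authority of an empirical ranking. *Annals of Statistics*, 37.

Mallows, C. L. (1957). Non-null ranking models. I. *Biometrika*, 44.

Pearce, M., & Erosheva, E. A. (2022a). A unified statistical learning model for rankings and scores with application to grant panel review. *Journal of Machine Learning Research*, 23.

Pearce, M., & Erosheva, E. A. (2022b). On the validity of bootstrap uncertainty estimates in the Mallows-Binomial model. arXiv:2206.12365.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16.

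Spencer, J. (1980). Optimally ranking unrankable tournaments. *Periodica Mathematica Hungarica*, 11.

Tang, W. (2019). Mallows ranking models: Maximum likelihood estimate and regeneration. *Proceedings of the 36th International Conference on Machine Learning*.

Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Annals of Mathematical Statistics*, 9.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170.
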